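\documentclass[a4paper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{\LARGE \bf Size-Independent Amplification of Neighbor-Bearing Errors in Communication-Free Circumnavigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how errors in the bearing to a neighbor are amplified when a directed ring of $n$ agents circles a stationary target without communicating. The controller of Sui and Deghat amplifies them by a factor at least of order $n$, whatever its gains. We show that moving the spacing feedback from the tangential to the radial velocity makes the amplification independent of $n$. The new controller also halves the spacing error in time $O(n)$, which is optimal at bounded error sensitivity. These guarantees hold for large $n$, gaps within a constant factor of uniform, exact target bearings and tangential speeds, and errors up to a small multiple of $1/n$. Initial radial and estimation errors must be $O(1/n)$ when bearing errors are present, and may be of order one otherwise. In contrast, identical smooth stabilizing controllers that measure the angular separation itself cannot have bounded amplification. With $m$ internal states their optimal $H_\infty$ gain has exact order $n^{1/(2m+1)}$, and with any number of states their peak gain tends to infinity.
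\end{abstract}

\section{INTRODUCTION}

In bearing-only circumnavigation, agents must locate a target from the direction in which they see it and then orbit it at a given distance. For one agent, the estimator and controller of \cite{deghat} solve this problem. For a group, the usual design lets the radial velocity regulate the distance to the target and the tangential velocity regulate the angular separation from the next agent. That separation is typically obtained by communication \cite{swartling,boccia}.

Sui and Deghat \cite{sui} removed the communication. They replaced the separation by a function of the angle that an agent sees between the target and its neighbor. The two quantities agree when the agents share a circle, and their difference is treated as a vanishing perturbation. Later work addresses collision avoidance with finite-time convergence \cite{sui2} and fixed-time convergence \cite{jiang}. Other laws based on bearings to a target and to neighbors appear in \cite{zheng,galloway,trinh}.

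However, we know of no error bound for these laws that is uniform in the number $n$ of agents. The question matters because the gaps shrink like $1/n$, while chains of vehicles tend to amplify errors. Existing limitations concern disturbances in open chains \cite{seiler,middleton,farnam}, rings whose controllers stay fixed as $n$ grows \cite{peters,tegling}, and variance under static feedback \cite{bamieh}. They do not decide what a ring of single integrators can achieve when its controllers may be retuned for each $n$, or when it measures bearings in the plane.

\textit{Contributions.} We show that the perturbation in \cite{sui} is useful: it reveals the radial position of the neighbor with a gain of order $n$. There are three results.

First, we give a smooth controller with the same measurements and estimator as \cite{sui} whose amplification of neighbor-bearing errors is bounded independently of $n$ (Theorem~\ref{thm:main}). It keeps the agents in order and converges at a rate of order $1/n$. The result is nonlinear. It requires large $n$, comparable gaps, errors below a small multiple of $1/n$, and the initial conditions summarized in the abstract. Under the controller of \cite{sui}, errors of order $1/n^2$ already cause collisions (Proposition~\ref{prop:old}).

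Second, no identical, continuously differentiable, exponentially stabilizing controllers driven by the separation itself can match this, even if they are tuned to $n$ (Theorem~\ref{thm:sep}). We determine the exact growth order of their $H_\infty$ gain for each number of internal states. Among smooth controllers, a bearing is therefore a strictly better measurement, in this respect, than the separation it was introduced to approximate.

Third, for every deterministic causal law with finite error gains, the halving time multiplied by the sensitivity of the angular speed is at least $\lfloor n/2\rfloor/4$ (Theorem~\ref{thm:all}). Our controller attains this order. For the controller of \cite{sui} the product is at least of order $n^3$.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:alg} gives the controller. Section~\ref{sec:stab} proves its guarantees, and Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:cmp} examines the controller of \cite{sui}, and Section~\ref{sec:end} concludes.

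\section{PRELIMINARIES AND PROBLEM STATEMENT}\label{sec:pre}

\subsection{Graph Theory}
There are $n\ge3$ agents, indexed modulo $n$, and agent $i$ observes agent $i+1$. Write $\jmath=\sqrt{-1}$. The operator $(x_i)\mapsto(x_{i+1}-x_i)$ has eigenvalues $\mu_k=e^{2\pi\jmath k/n}-1$, with $\mu_{n-k}=\bar\mu_k$. Put $r_k=|\mu_k|$. For $1\le k\le n/2$,
\begin{equation}\label{eq:mu}
\begin{gathered}
4k/n\le r_k=2\sin(\pi k/n)\le 2\pi k/n,\\
\arg\mu_k=\pi/2+\pi k/n,\qquad \re\mu_k=-r_k^2/2 .
\end{gathered}
\end{equation}

\subsection{Useful Lemmas}
\begin{lemma}[Koebe \cite{duren}]\label{lem:koebe}
If $\Psi$ is holomorphic and injective on the open unit disc about $u$, its image contains the open disc of radius $|\Psi'(u)|/4$ about $\Psi(u)$.
\end{lemma}

\begin{lemma}[Riemann--Hurwitz \cite{steinmetz}]\label{lem:rh}
A rational function $\lambda$ of degree $N\ge1$ has $2N-2$ critical points on the sphere, counted with multiplicity. Let $U$ be a component of the preimage of an open annulus, containing $l$ critical points. Then $\lambda$ maps $U$ properly onto the annulus, and $U$ has $l+2$ ends. If $l=0$, the map is a covering.
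\end{lemma}

\begin{lemma}[Hilbert's inequality \cite{hlp}]\label{lem:hilbert}
If $x_a,y_a\in\mathbb C$ have modulus one for $0\le a<J$, then $\bigl|\sum_{a\ne b}x_ay_b/(b-a)\bigr|\le\pi J$.
\end{lemma}

\subsection{Background and Notations}
The desired radius $d^*$ is our unit of length. We write $|\cdot|$ for length in the plane and $\|\cdot\|$ for the maximum over agents. Agent $i$ has position $\bm p_i$, with polar coordinates $(d_i,\theta_i)$ about the target $\bm x$. The gaps are $\beta_i=\theta_{i+1}-\theta_i$, where $\theta_{n+1}=\theta_1+2\pi$. The agents are \emph{in order} if all gaps are positive. The desired gaps $\beta_i^*$ sum to $2\pi$, and the errors are $\delta_i=d_i-1$ and $\tilde b_i=\beta_i-\beta_i^*$.

The unit vector $\bm\varphi_i$ points from agent $i$ to the target, and $\bar{\bm\varphi}_i$ is its clockwise rotation by $\pi/2$. The kinematics are
\begin{equation}
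\dot{\bm p}_i=\bm u_i+f_i\bm\varphi_i ,
\end{equation}
where $\bm u_i$ is the control and $f_i(t)$ is a radial disturbance.

Let $\psi_i\in[0,2\pi)$ be the counterclockwise angle from $\bm\varphi_i$ to $\bm p_{i+1}-\bm p_i$. Following \cite{sui}, put $\hat\beta_i=2\psi_i-3\pi$ if $\psi_i\ge\pi$, and $\hat\beta_i=2\psi_i+\pi$ otherwise. Then $\hat\beta_i=\beta_i$ when $d_i=d_{i+1}$. Since
\[
\bm p_{i+1}-\bm p_i=(d_i-d_{i+1}\cos\beta_i)\bm\varphi_i+d_{i+1}\sin\beta_i\,\bar{\bm\varphi}_i,
\]
for $0<\beta_i<\pi$ we have $|\hat\beta_i|<\pi$ and
\begin{equation}\label{eq:geom}
\tan\frac{\hat\beta_i}{2}=\tan\frac{\beta_i}{2}+\frac{d_i-d_{i+1}}{d_{i+1}\sin\beta_i}.
\end{equation}
Agent $i$ measures $y_i=\hat\beta_i+\nu_i$, so $\nu_i(t)$ is twice its neighbor-bearing error. The signals $\nu_i$ and $f_i$ are bounded and measurable, and otherwise arbitrary.

\subsection{Problem Statements and Assumptions}
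\begin{assumption}[Information]\label{as:info}
As in \cite{sui}, agent $i$ knows $d^*$ and $\beta_i^*$, and has $\bm p_i$ and $\bm\varphi_i$ in a private frame. Its only information about the other agents is $y_i$.
\end{assumption}

\begin{assumption}[Initial Conditions]\label{as:init}
Let $\hat{\bm x}_i$ be the target estimate of agent $i$, and $\tilde{\bm x}_i=\hat{\bm x}_i-\bm x$. For a constant $M\ge2\pi$ and all $i$,
\begin{gather*}
\frac1{Mn}\le\beta_i^*,\ \beta_i(0)\le\frac Mn,\qquad \frac1M\le d_i(0)\le M,\\
|\tilde{\bm x}_i(0)|\le1-\frac1M .
\end{gather*}
\end{assumption}

To compare designs, take $\beta_i^*=2\pi/n$ and $f=0$. A \emph{law} is a deterministic causal rule for each agent, with unique closed-loop solutions. We require a \emph{nominal} initial state from which, without errors, the desired formation rotates at a constant rate $\omega^*$. Starting from that state, define
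\begin{align*}
G&=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup_{\|\nu\|\le\varepsilon,\ t\ge0}\max\{\|\tilde b(t)\|,\|\delta(t)\|\},\\
K&=\limsup_{\varepsilon\downarrow0}\ \varepsilon^{-1}\sup_{\|\nu\|\le\varepsilon,\ t\ge0}\max_i|\dot\theta_i(t)-\omega^*| .
\end{align*}
Next, perturb the nominal state by rotating each agent, with its private frame, about the target through an angle $\phi_i$, and set $\nu=0$. The \emph{halving time} $T$ is the infimum of those $t_0$ for which all sufficiently small $\phi$ give $\|\tilde b(t)\|\le\frac12\|\tilde b(0)\|$ for $t\ge t_0$.

\begin{problem}[Scalable Circumnavigation]
Find a law that localizes the target, reaches the formation and keeps $G$ and $K$ bounded as $n\to\infty$.
\end{problem}

\begin{problem}[Limits]
Determine how small $T$ can then be, and whether smooth feedback of the separation itself can keep $G$ bounded.
\end{problem}

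\section{Proposed Algorithm}\label{sec:alg}
We keep the estimator of \cite{deghat} that is used in \cite{sui},
\begin{equation}\label{eq:est}
\dot{\hat{\bm x}}_i=k_{est}(\bm I-\bm\varphi_i\bm\varphi_i^\top)(\bm p_i-\hat{\bm x}_i),
\end{equation}
and put $\hat d_i=|\bm p_i-\hat{\bm x}_i|$. The controller of \cite{sui} is
\begin{equation}\label{eq:old}
\bm u_i=k_c(\hat d_i-1)\bm\varphi_i+k_\omega(\alpha+y_i-\beta_i^*)\bar{\bm\varphi}_i .
\end{equation}
We replace it by
\begin{equation}\label{eq:new}
\bm u_i=\Bigl[k_c(\hat d_i-1)+v\Bigl(\tan\frac{y_i}2-\tan\frac{\beta_i^*}2\Bigr)\Bigr]\bm\varphi_i+v\bar{\bm\varphi}_i .
\end{equation}
The gains $k_{est},k_c,v>0$ are arbitrary and do not depend on $n$. The tangential speed is constant, so an agent that is too far behind catches up by moving inward. The vector $\tan(\hat\beta_i/2)\bm\varphi_i+\bar{\bm\varphi}_i$ points at the neighbor. Thus \eqref{eq:new} combines pursuit with a correction toward the target, an idea also found in \cite{galloway,trinh}.

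Rescale time so that $v=1$, and write $\kappa$ for the resulting $k_c$. Put $\tau_i=\tan(\beta_i/2)$, $\tau_i^*=\tan(\beta_i^*/2)$ and $\gamma_i=1/(d_{i+1}\sin\beta_i)$. By \eqref{eq:geom}, the closed loop is $\dot\theta_i=1/d_i$ together with
\begin{align}
\dot\delta_i&=\gamma_i(\delta_{i+1}-\delta_i)-F_i,\label{eq:delta}\\
F_i&=\kappa\delta_i+\tau_i-\tau_i^*+w_i,\nonumber\\
w_i&=\kappa(\hat d_i-d_i)+f_i+\tan(y_i/2)-\tan(\hat\beta_i/2).\nonumber
\end{align}
The coupling $\gamma_i$ is of order $n$. It cancels from the variable $z_i=d_i\tau_i$. Indeed, $\dot\tau_i/\tau_i=\dot\beta_i/\sin\beta_i=-\gamma_i(\delta_{i+1}-\delta_i)/d_i$, and hence
\begin{equation}\label{eq:z}
\dot z_i/z_i=-F_i/d_i .
\end{equation}

\begin{remark}
The variable $z_i$ plays the role of the Lagrangian invariant of follow-the-leader traffic models \cite{aw}. The slow dynamics \eqref{eq:slow} below resemble traffic models with a look-ahead average \cite{bressan,huang}. Here the average arises from the closed loop, although each agent sees only one neighbor.
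\end{remark}

\section{Stability Proofs}\label{sec:stab}
This section concerns \eqref{eq:est} and \eqref{eq:new} under Assumptions~\ref{as:info} and \ref{as:init}. Define
\[
A=\|\delta(0)\|+\max_i|\tilde{\bm x}_i(0)|,\quad
\varepsilon=\sup_t(\|\nu(t)\|+\|f(t)\|).
\]
In the four lemmas we take $\nu=0$. Bearing errors are restored in the proof of Theorem~\ref{thm:main}.

For large $n$ we have $\frac1{2Mn}\le\tau_i^*\le\frac Mn$ and $\frac1{2M^2n}\le z_i(0)\le\frac{M^2}n$. Fix $B>2M^2$, to be chosen in Lemma~\ref{lem:close}. Let $[0,t^*)$ be the maximal interval on which the solution exists and
\begin{equation}\label{eq:box}
\frac1{Bn}<z_i<\frac Bn,\qquad\frac1{2M}<d_i<2M\quad\text{for all }i .
\end{equation}
Positive constants $c_0,C_0$ depend only on the gains and $M$. Constants $c,C$ may also depend on $B$. All may change from line to line. We take $n$ large and $n\varepsilon$ small, in terms of the gains, $M$ and $B$. On $[0,t^*)$ we then have $\beta_i/2\le\tau_i\le\beta_i$, so
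\begin{equation}\label{eq:sum}
c/n\le\tau_i\le C/n,\qquad c_0\le\textstyle\sum_i z_i\le C_0 .
\end{equation}
Differential inequalities hold almost everywhere. The derivative of a maximum is evaluated at a maximizing index.

\begin{lemma}\label{lem:est}
On $[0,t^*)$ we have $|\tilde{\bm x}_i(t)|\le C_0Ae^{-c_0t}$,
\begin{equation}\label{eq:w}
\|w(t)\|\le C_0Ae^{-c_0t}+\varepsilon,
\end{equation}
and $1/M-C/n\le d_i\le M+C/n$.
\end{lemma}

\begin{proof}
Put $a=\bm\varphi_i^\top\tilde{\bm x}_i$, $b=\bar{\bm\varphi}_i^\top\tilde{\bm x}_i$ and $\omega=1/d_i\in(\frac1{2M},2M)$. Then $\dot a=-\omega b$ and $\dot b=\omega a-k_{est}b$, so $|\tilde{\bm x}_i|$ does not increase. The function $V=a^2+b^2-\sigma ab$ satisfies
\[
\dot V=-\sigma\omega a^2+\sigma k_{est}ab-(2k_{est}-\sigma\omega)b^2 .
\]
For a small $\sigma>0$ depending only on $M$ and $k_{est}$, this is at most $-c_0V$. The first two claims follow, since $|\hat d_i-d_i|\le|\tilde{\bm x}_i|$.

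We also obtain $|F_i-\kappa\delta_i|\le\kappa(1-1/M)+C/n$. The coupling term in \eqref{eq:delta} is nonpositive at a largest $\delta_i$ and nonnegative at a smallest one. Scalar comparison gives the bounds on $d_i$.
\end{proof}

Put $e_i=z_i-\tau_i^*$. We will show that $-\kappa\delta$ tracks the following average of $e$.

\begin{lemma}\label{lem:avg}
On $[0,t^*)$ the cyclic equations
\begin{equation}\label{eq:h}
h_{i+1}-h_i=2\kappa z_i(h_i-e_i)
\end{equation}
have the unique solution $h=Pe$, where $P=P(z)$ is row stochastic and $c_0z_l\le P_{il}\le C_0z_l$. Moreover, $\|\dot h\|\le C\|F\|/n$.
\end{lemma}

\begin{proof}
With $q_i=1/(1+2\kappa z_i)$, equation \eqref{eq:h} reads $h_i=q_ih_{i+1}+(1-q_i)e_i$. Iterating once around the ring gives
\[
P_{il}=\frac{2\kappa z_l\,q_iq_{i+1}\cdots q_l}{1-q_1\cdots q_n},\qquad i\le l<i+n .
\]
The rows sum to one because a constant $e$ gives $h=e$. Let $S=2\kappa\sum z_i$. The product of the $q$'s in the numerator lies in $[\exp(-S),1]$, and the denominator lies in $[S/(1+S),1]$. The bounds on $P$ now follow from \eqref{eq:sum}.

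Differentiating \eqref{eq:h} shows that $\dot h$ is $P$ applied to the vector with entries $(\dot z_i/z_i)(z_i+e_i-h_i)$. Use \eqref{eq:z} and $\|z\|+2\|e\|\le C/n$.
\end{proof}

Define
\[
\eta=\kappa\delta+h,\qquad X=\|\eta\|,\qquad Y=\max_ie_i-\min_ie_i .
\]

\begin{lemma}\label{lem:decay}
Let $R(t)=(\|\tilde b(0)\|+A/n)e^{-ct/n}+\varepsilon$, with a suitable $c>0$. On $[0,t^*)$,
\[
\|e\|+\|\tilde b\|\le CR(t),\qquad\|\delta\|\le CAe^{-ct}+CR(t).
\]
\end{lemma}

\begin{proof}
Since $\sum\tilde b_i=0$, some index has $\tau_i\ge\tau_i^*$, and hence $e_i\ge\delta_i\tau_i^*$. Some index satisfies the reverse inequalities. Therefore
\begin{equation}\label{eq:sign}
\max e\ge-M\|\delta\|/n,\qquad\min e\le M\|\delta\|/n .
\end{equation}
Thus $\|e\|\le Y+M\|\delta\|/n$. Together with $\kappa\|\delta\|\le X+\|e\|$, this gives
\begin{equation}\label{eq:norms}
\|\delta\|\le C_0(X+Y),\qquad\|e\|\le C_0(Y+X/n).
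\end{equation}
Put $\xi_i=\eta_i+w_i-\tau_i\delta_i$, so that $F_i=e_i-h_i+\xi_i$. By \eqref{eq:z} and \eqref{eq:norms},
\begin{gather}
\dot e_i=\dot z_i=\tau_i(h_i-e_i-\xi_i),\label{eq:slow}\\
\|\xi\|\le2X+\|w\|+CY/n .\label{eq:xi}
\end{gather}

\underline{Fast variable:} Equations \eqref{eq:delta} and \eqref{eq:h} give
\[
\dot\eta_i=\gamma_i(\eta_{i+1}-\eta_i)-\kappa\xi_i+\kappa(2\gamma_iz_i-1)(e_i-h_i)+\dot h_i .
\]
Here $2\gamma_iz_i=(1+\tau_i^2)d_i/d_{i+1}$ differs from $1$ by at most $C(\|\delta\|+n^{-2})$, and $|e_i-h_i|\le2\|e\|\le C/n$. By Lemma~\ref{lem:avg} and \eqref{eq:norms}, the last two terms and $\kappa\tau_i\delta_i$ are each at most $C(X+Y+\|w\|)/n$ in modulus. The coupling term cannot increase $X$. Hence, for large $n$,
\begin{equation}\label{eq:X}
\dot X\le-\tfrac\kappa2X+CY/n+2\kappa\|w\| .
\end{equation}

\underline{Slow variable:} By Lemma~\ref{lem:avg}, every $i$ satisfies
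\begin{align*}
\max e-h_i&\ge c_0\textstyle\sum_lz_l(\max e-e_l),\\
h_i-\min e&\ge c_0\textstyle\sum_lz_l(e_l-\min e).
\end{align*}
The right sides are nonnegative and add up to $c_0Y\sum z_l$. Apply \eqref{eq:slow} at a largest and a smallest $e_i$, and use \eqref{eq:sum} and \eqref{eq:xi}. For large $n$,
\begin{equation}\label{eq:Y}
n\dot Y\le-cY+C(X+\|w\|).
\end{equation}

\underline{Combination:} Let $W=Y+4CX/(\kappa n)$, with $C$ from \eqref{eq:Y}. For large $n$, \eqref{eq:X} and \eqref{eq:Y} give $n\dot W\le-cW+C\|w\|$ with new constants. Initially, $\|e(0)\|\le\|\tilde b(0)\|+MA/n$ and $X(0)\le\kappa A+\|e(0)\|$. Integration with \eqref{eq:w} gives $W\le CR$. Then \eqref{eq:X} gives $X\le CAe^{-ct}+CR$. The claims follow from \eqref{eq:norms} and
\[
|\tilde b_i|\le2|\tau_i-\tau_i^*|\le2|e_i|+2\tau_i|\delta_i| .
\]
\end{proof}

The decay rate in Lemma~\ref{lem:decay} depends on $B$, so that lemma alone cannot keep the gaps from collapsing. The next proof obtains bounds that do not depend on $B$.

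\begin{lemma}\label{lem:close}
There is a $B$, depending only on the gains and $M$, such that $t^*=\infty$ for large $n$ and small $n\varepsilon$.
\end{lemma}

\begin{proof}
We have $R(t)\le C_0e^{-ct/n}/n+\varepsilon$. Hence there is a constant $T_B$ such that, for small $n\varepsilon$, $\|e\|\le1/(4Mn)$ on $[nT_B,t^*)$. On that interval $1/(4Mn)\le z_i\le2M/n$.

Now consider $I=[0,\min\{t^*,nT_B\})$. Integrate \eqref{eq:X}, using $Y\le C/n$ and \eqref{eq:w}, and then apply \eqref{eq:xi}. This gives
\begin{equation}\label{eq:int}
\int_I(X+\|\xi\|)\,dt\le C_0+CT_B\Bigl(\frac1n+n\varepsilon\Bigr)\le C_0+1
\end{equation}
for large $n$ and small $n\varepsilon$.

Put $E=\max e$ and $D=\sum_lz_l(E-e_l)\ge0$. Lemma~\ref{lem:avg} gives $c_0D\le E-h_l\le C_0D$ for all $l$. At a maximizing index $i$,
\begin{equation}\label{eq:E}
\dot E\le\tau_i(-c_0D+\|\xi\|),\qquad\tau_i=(\tau_i^*+E)/d_i .
\end{equation}
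Since $0<\tau_i\le2M(E+M/n)$, Gronwall's inequality and \eqref{eq:int} give $E+M/n\le C_0/n$. Consequently all $z_l$ and $\tau_l$, as well as $|E|$, $Y$ and $D$, are at most $C_0/n$ on $I$.

By \eqref{eq:sign}, the maximizing index also satisfies $n\tau_i\ge c_0-C_0\|\delta\|$. Thus \eqref{eq:E} gives
\[
n\dot E\le-c_0D+C_0\|\delta\|D+C_0\|\xi\| .
\]
By \eqref{eq:norms}, $\|\delta\|D\le C_0(X+1/n)/n$, whose integral over $I$ is at most $1$ for large $n$. Since $n|E|\le C_0$, it follows that $\int_ID\,dt\le C_0$. For every $l$, \eqref{eq:slow} and $e_l\le E$ give
\[
\frac{d}{dt}\ln z_l\ge-2M(C_0D+\|\xi\|).
\]
Hence $z_l\ge c_0/n$ on $I$.

We have shown $c_0/n\le z_l\le C_0/n$ on $[0,t^*)$, with constants independent of $B$. Choose $B>\max\{2M^2,C_0,1/c_0\}$. By Lemma~\ref{lem:est}, the solution then stays in a compact subset of the region \eqref{eq:box}, so $t^*=\infty$.
\end{proof}

The main result on the controller follows.

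\begin{theorem}\label{thm:main}
Fix the gains in \eqref{eq:est} and \eqref{eq:new}, and fix $M$. There are $n_0,c,C>0$, depending only on these, with the following property. Let $n\ge n_0$, let Assumptions~\ref{as:info} and \ref{as:init} hold, and let $\varepsilon\le c/n$. Suppose that $\nu\equiv0$ or $A\le M/n$. Then the solution exists for all $t\ge0$, and
\begin{gather*}
c/n\le\beta_i\le C/n,\quad d_i\ge\frac1{2M},\quad|\tilde{\bm x}_i(t)|\le CAe^{-ct},\\
\|\tilde b(t)\|\le CR(t),\qquad\|\delta(t)\|\le CAe^{-ct}+CR(t),
\end{gather*}
where $R(t)=(\|\tilde b(0)\|+A/n)e^{-ct/n}+\varepsilon$. In particular, the agents stay in order and never collide. If $A\le M/n$, then also $|\bm u_i|\le C$.
\end{theorem}

\begin{proof}
For $\nu\equiv0$, the displayed bounds follow from Lemmas~\ref{lem:est}, \ref{lem:decay} and \ref{lem:close}. Let $c_1/n$ be the disturbance size allowed in that case. If $A\le M/n$, those bounds give $\|\delta\|\le C/n$ and $\beta_i\ge c/n$. By \eqref{eq:geom}, $|\tan(\hat\beta_i/2)|\le L$ for a constant $L$ independent of $n$.

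Now allow $\nu\ne0$, with $A\le M/n$. The solution coincides with the one that has no bearing error and has the disturbance
\[
f_i'=f_i+\tan((\hat\beta_i+\nu_i)/2)-\tan(\hat\beta_i/2).
\]
Until some $|\tan(\hat\beta_i/2)|$ first reaches $L+1$, we have $\|f'\|\le C\varepsilon\le c_1/n$, provided $n\varepsilon$ is small. Up to that time the first case applies and gives $|\tan(\hat\beta_i/2)|\le L$. So $L+1$ is never reached, and all bounds hold with $C\varepsilon$ in place of $\varepsilon$. The bound on $\bm u_i$ follows from \eqref{eq:new}.
\end{proof}

\begin{corollary}\label{cor:gkt}
For fixed gains and large $n$, the law \eqref{eq:est}, \eqref{eq:new} has $G\le C$, $K\le C$ and $T\le Cn$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $M=4\pi$ and $A=0$, and use $\dot\theta_i-1=-\delta_i/d_i$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not cover errors in the target bearing or in the tangential speed. A mismatch of tangential speeds has to be offset by unequal radii, to which \eqref{eq:geom} is sensitive, so no uniform bound is claimed for it. If neighbors start at very different radii, the initial radial speed can be of order $n$.
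\end{remark}

\section{Lower Bounds}\label{sec:low}

\subsection{Smooth Feedback of the Separation}
Suppose now that each agent is given its true gap, for example by communication, with an error $\nu_i$. A \emph{separation law with $m$ states} has the form
\begin{equation}\label{eq:sep}
\dot\theta_i=\Omega(\chi_i,\beta_i+\nu_i),\qquad\dot\chi_i=\Xi(\chi_i,\beta_i+\nu_i),
\end{equation}
with $\chi_i\in\mathbb R^m$. The maps $\Omega,\Xi$ are continuously differentiable, are shared by all agents, and may depend on $n$ in any way. The state $\chi_i$ may include the radius. We require an equilibrium $\beta_i=2\pi/n$, $\chi_i=\chi^*$, which is the nominal state and whose linearization on $\sum\beta_i=2\pi$ is Hurwitz. Started from the nominal state, \eqref{eq:old} is such a law with $m=0$.

Let $q(s)/p(s)$ be the linearized transfer function from the measurement to $\dot\theta_i$. Here $p$ is the characteristic polynomial of $\partial\Xi/\partial\chi$, so $\deg q\le\deg p=m$. The Fourier mode $k\ne0$ has characteristic polynomial $sp(s)-\mu_kq(s)$, so stability forces $q(0)\ne0$. In this mode the transfer function from $\nu$ to $\tilde b$ is
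\begin{equation}\label{eq:H}
H_k(s)=\frac{\mu_k}{\lambda(s)-\mu_k},\qquad\lambda(s)=\frac{sp(s)}{q(s)} .
\end{equation}
The function $\lambda$ has degree at most $m+1$, with $\lambda(0)=0$ and $\lambda(\infty)=\infty$. The $H_\infty$ gain is $\Gamma=\max_{k\ne0}\sup_{\re s\ge0}|H_k(s)|$. It satisfies $\Gamma\ge|H_1(0)|=1$ and
\begin{equation}\label{eq:avoid}
|\lambda(s)-\mu_k|\ge r_k/\Gamma\qquad(\re s\ge0,\ k\ne0).
\end{equation}
Let $\Phi_l(t)$ be the impulse response from $\nu_{i+l}$ to $\tilde b_i$. Then
\begin{equation}\label{eq:kernel}
H_k(s)=\sum_l\int_0^\infty\Phi_l(t)e^{2\pi\jmath kl/n}e^{-st}dt .
\end{equation}
On any finite horizon, the response to $\varepsilon\nu$ is $\varepsilon$ times the linear response plus $o(\varepsilon)$. Therefore
\begin{equation}\label{eq:GG}
G\ge\sum_l\int_0^\infty|\Phi_l(t)|\,dt\ge\Gamma .
\end{equation}

For $0<a<b$ let $\mathcal A(a,b)=\{\mu:a<|\mu|<b\}$. Call a component of $\lambda^{-1}(\mathcal A(a,b))$ \emph{crossing} if it contains an interval of the imaginary axis on which $|\lambda|$ takes every value in $(a,b)$. One exists, because $|\lambda(\jmath\omega)|$ runs continuously from $0$ to $\infty$.

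\begin{lemma}\label{lem:ann}
Let $0<a<r_k<b\le1$ with $k\le n/2$. Let $U$ be a crossing component without critical points, on which $\lambda$ has degree $N$. Put
\[
\vartheta=(a/r_k)^{1/N}+(r_k/b)^{1/N}.
\]
For an absolute constant $c>0$, we have $\vartheta\ge c/\Gamma$ if $N=1$, and $\vartheta\ge c$ if $N\ge2$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute. We may assume that $\vartheta$ is small. Put $a'=a^{1/N}$, $b'=b^{1/N}$ and $\rho=r_k^{1/N}$. Since $\lambda$ is a covering on $U$, there is a conformal map $g:\mathcal A(a',b')\to U$ with $\lambda(g(\zeta))=\zeta^N$. The domain $U$ is bounded and doubly connected. Choose $s_0$ in the bounded component of its complement. Then $g-s_0$ has winding number $\sigma=\pm1$ on concentric circles, so
\[
g(\zeta)=s_0+\zeta^\sigma e^{Q(\zeta)}
\]
with $Q$ holomorphic.

On the strip $\ln a'<\re u<\ln b'$, put $\Psi(u)=\sigma u+Q(e^u)$. This function is injective, because $g$ is injective and $\Psi(u+2\pi\jmath)=\Psi(u)+2\pi\jmath\sigma$. On a unit disc about $u$ it therefore omits the value $\Psi(u)+2\pi\jmath\sigma$. Lemma~\ref{lem:koebe} gives $|\Psi'(u)|\le8\pi$ whenever that disc lies in the strip. Thus $|\zeta Q'(\zeta)|\le8\pi+1$ for $3a'\le|\zeta|\le b'/3$.

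Apply Cauchy's estimates on these two circles to the nonconstant Laurent coefficients of $Q$. For some $\Lambda\ne0$ and all $6a'\le|\zeta|\le b'/6$, we obtain
\begin{equation}\label{eq:g}
g(\zeta)=s_0+\Lambda\zeta^\sigma\bigl(1+O(a'/|\zeta|+|\zeta|/b')\bigr).
\end{equation}
Since $U$ is crossing, $\re g$ vanishes somewhere on every concentric circle. Use $|\zeta|=6a'$ if $\sigma=1$, and $|\zeta|=b'/6$ if $\sigma=-1$. In both cases \eqref{eq:g} gives $|\re s_0|\le C|\Lambda|\rho^\sigma\vartheta$. Hence, for some $\phi_0$,
\[
\re g(\rho e^{\jmath\phi})=|\Lambda|\rho^\sigma\bigl(\cos(\phi-\phi_0)+O(\vartheta)\bigr).
\]
So $\re g>0$ on an arc of angle at least $\pi-C\vartheta$.

Along this arc, $\zeta^N$ sweeps an angle of at least $N(\pi-C\vartheta)$ on the circle $|\mu|=r_k$. By \eqref{eq:avoid}, it stays at angular distance at least $1/\Gamma$ from both $\mu_k$ and $\bar\mu_k$. By \eqref{eq:mu}, the longer arc between these two points has angle $\pi+2\pi k/n\le\pi+2r_k\le\pi+2\vartheta$. Therefore
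\[
N(\pi-C\vartheta)\le\pi+2\vartheta-2/\Gamma ,
\]
which gives both claims.
\end{proof}

Below, $c_m$ and $C_m$ are positive constants that depend only on $m$.

\begin{lemma}\label{lem:one}
Let $r_1\le a<b\le1$. If $\lambda^{-1}(\mathcal A(a,b))$ contains at most one critical point, counted with multiplicity, then $b/a\le C_m\Gamma^2$.
\end{lemma}

\begin{proof}
Let $U$ be a crossing component, of degree $N\le m+1$. Suppose first that it has no critical point. We may assume $b>4a$. Since $r_{k+1}\le2r_k$, some $k\le n/2$ has $\sqrt{ab}\le r_k\le2\sqrt{ab}$. Then $\vartheta\le2(2\sqrt{a/b})^{1/N}$, and Lemma~\ref{lem:ann} gives
\begin{equation}\label{eq:two}
b/a\le C\Gamma^2\ \text{ if }N=1,\qquad b/a\le C_m\ \text{ if }N\ge2 .
\end{equation}

Otherwise $U$ has one simple critical point, whose value has modulus $\varrho\in(a,b)$. Then $N\ge2$, and $U$ has three ends by Lemma~\ref{lem:rh}. The sets $U\cap\{|\lambda|<\varrho\}$ and $U\cap\{|\lambda|>\varrho\}$ are unbranched coverings of $\mathcal A(a,\varrho)$ and $\mathcal A(\varrho,b)$. Each has a crossing component. Together they have three components, one for each end of $U$. So one of the two sets is connected and has degree $N\ge2$. By \eqref{eq:two}, one of the ratios $\varrho/a$ and $b/\varrho$ is at most $C_m$, and the other is at most $C_m\Gamma^2$.
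\end{proof}

\begin{theorem}\label{thm:sep}
Let $n\ge3$ and $m\ge0$.

(a) Every separation law with $m$ states has
\[
G\ge\Gamma\ge c_m\,n^{1/(2m+1)} .
\]

(b) Some separation law with $m$ states has $\Gamma\le C_m\,n^{1/(2m+1)}$.

(c) Every separation law, with any number of states, has $G\ge\frac1\pi\ln\ln n-C$, where $C$ is absolute.
\end{theorem}

\begin{proof}
\underline{(a):} Since $\Gamma\ge1$, we may assume $r_1<1$. By Lemma~\ref{lem:rh}, $\lambda$ has at most $2m$ critical points. List the moduli of their values with multiplicity, clip each to $[r_1,1]$, and pad the list with ones. This gives $\varrho_1\le\dots\le\varrho_{2m+1}=1$. Lemma~\ref{lem:one} shows that $\varrho_{2l+1}/\varrho_{2l-1}\le C_m\Gamma^2$ for $1\le l\le m$.

Also, $\varrho_1\le C_m\Gamma r_1$. This is clear if $\varrho_1=r_1$. Otherwise no critical value has modulus below $\varrho_1$, and Lemma~\ref{lem:ann} applies with $k=1$, $b=\varrho_1$ and $a=r_1^2/\varrho_1$. Multiplying these bounds gives $1\le C_m\Gamma^{2m+1}r_1$, and $r_1\le2\pi/n$.

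\underline{(b):} Put $Z=n^{1/(2m+1)}$ and $a_l=Z^{2l-1}/n$, so that $a_{m+1}=1$. Take
\[
\lambda(s)=s+\sum_{l=1}^m\frac{a_ls}{s+a_l}.
\]
Then $s/\lambda(s)$ is proper, stable and of degree $m$. Use a minimal linear realization of it in \eqref{eq:sep}. The closed loop is stable, since $\re\lambda\ge0$ in the closed right half-plane and $\re\mu_k<0$.

Let $s=\jmath\omega$ and $r=r_k\ge1/n$. If $|\lambda|\le r/2$, then $|H_k|\le2$. Otherwise $|\omega|\ge r/(2m+2)$, because $|\lambda|\le(m+1)|\omega|$. In that case
\begin{align*}
\re(\lambda-\mu_k)&=\frac{r^2}2+\sum_{l=1}^m\frac{a_l\omega^2}{a_l^2+\omega^2}\\
&\ge c_m\Bigl(\frac{r^2}{a_{m+1}}+\sum_{l=1}^m\min\Bigl\{a_l,\frac{r^2}{a_l}\Bigr\}\Bigr).
\end{align*}
The bracket is at least $r/Z$. For $r\le a_1$, use $r^2/a_1\ge r/Z$. For $a_l\le r\le a_{l+1}$, use $a_l+r^2/a_{l+1}\ge2r/Z$. For $r\ge1$, use $r^2\ge r$. Hence $|H_k|\le C_mZ$.

\underline{(c):} We use the classical argument for triangular truncation \cite{kp}. Let $J=\lfloor\log_2n\rfloor$. For $0\le b<J$ choose $\omega_b$ with $|\lambda(\jmath\omega_b)|=r_{2^b}$, and for $0\le a<J$ put $H_{ab}=H_{2^a}(\jmath\omega_b)$. By \eqref{eq:mu}, $r_{2^a}/r_{2^b}\le\frac\pi22^{a-b}\le\frac\pi4$ for $a<b$. Thus \eqref{eq:H} gives
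\[
|H_{ab}|\le C2^{a-b}\ \ (a<b),\quad|H_{ab}+1|\le C2^{b-a}\ \ (a>b).
\]
Consequently
\[
\sum_{a\ne b}\frac{H_{ab}}{b-a}=\sum_{a>b}\frac1{a-b}+O(J)=J\ln J+O(J).
\]
Insert \eqref{eq:kernel} on the left and apply Lemma~\ref{lem:hilbert} for each $l$ and $t$. By \eqref{eq:GG}, the left side has modulus at most $\pi JG$. The claim follows.
\end{proof}

\begin{remark}\label{rem:smooth}
Differentiability cannot be dropped from Theorem~\ref{thm:sep}. Let $\dot\theta_i=\omega^*+S(\tilde b_i+\nu_i)$, where $S$ is odd, nondecreasing, Lipschitz and equal to $4^{-l}$ on each interval $[4^{-l},2\cdot4^{-l}]$. Given $\|\nu\|\le\varepsilon$, choose $l$ with $2\varepsilon<4^{-l}\le8\varepsilon$. On each face of the box $\|\tilde b\|\le\frac32 4^{-l}$, the agent concerned has the extreme speed possible in the box. So the box is invariant and $G\le12$. The next theorem has no smoothness restriction.
\end{remark}

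\subsection{Arbitrary Laws}
\begin{theorem}\label{thm:all}
Consider any law under Assumption~\ref{as:info}. It may be nonsmooth, time varying, dependent on $n$ and different for different agents. If $G$, $K$ and $T$ are finite, then
\[
G\ge\tfrac12,\qquad KT\ge\tfrac14\lfloor n/2\rfloor .
\]
\end{theorem}

\begin{proof}
Index the agents by $0,\dots,n-1$. Put $\ell=\lfloor n/2\rfloor$ and $\phi_i=a\min\{i,n-i\}$, with $a>0$ small. Run I is the error-free solution after the rotations $\phi_i$, so $\|\tilde b^{\rm I}(0)\|=a$. To obtain Run II, rotate the whole trajectory and the frame of agent $i$ back through $\phi_i$.

Run II starts in the nominal state. Positions and target bearings in the private frames agree in the two runs. The measurements $y_i$ also agree if Run II is given the errors $\nu_i=\hat\beta_i^{\rm I}-\hat\beta_i^{\rm II}$. Hence Run II is the response to these errors.

The runs have the same radii, and their gaps differ by at most $a$. At equal radii, $\partial\hat\beta_i/\partial\beta_i=1$. Fix $\sigma>1$. There is then a neighborhood of the formation such that, for small $a$, $\|\nu\|\le\sigma a$ while Run II lies in it. Since $G$ is finite and the law is causal, Run II never leaves this neighborhood when $a$ is small.

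Let $t>T$. For $0\le i<\ell$ we have
\[
\tilde b_i^{\rm II}(t)=\tilde b_i^{\rm I}(t)-a\le-a/2 .
\]
This gives $\sigma G\ge1/2$. Summing over $i$ shows that $\theta_\ell-\theta_0$ has changed by at least $\ell a/2$ in Run II. That change is at most $2t(K+o(1))\sigma a$. Let $a\to0$, then $\sigma\to1$ and $t\to T$.
\end{proof}

The orders in Corollary~\ref{cor:gkt} are therefore optimal: $G$ cannot tend to zero, and bounded $K$ forces $T$ to grow linearly. The theorem also applies to finite-time and fixed-time designs. If such a design has finite $G$ and a halving time independent of $n$, then $K$ is infinite or at least of order $n$.

\section{Comparison with the Tangential Controller}\label{sec:cmp}
Two explicit examples show that the guarantees of Theorem~\ref{thm:main} fail for \eqref{eq:old}.

\begin{proposition}\label{prop:old}
Consider \eqref{eq:est} and \eqref{eq:old} with positive gains, $\beta_i^*=2\pi/n$, $f=0$ and exact initial estimates.

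(a) We have
\[
G\ge\frac1{\sin(\pi/n)},\qquad KT\ge\frac{\ln2\,\cot(\pi/n)}{2\sin^2(\pi/n)} .
\]
For every $\varepsilon>\frac{2\pi}n\sin\frac\pi n$, some error with $\|\nu\|\le\varepsilon$ causes a collision from the nominal state.

(b) Fix the gains and let $\nu=0$. Start from the desired formation, except that $\delta_1(0)=25\pi^2e^{k_c/k_\omega}/n^2$. For large $n$, some gap reaches zero by time $1/k_\omega$.
\end{proposition}

\begin{proof}
\underline{(a):} The agents stay on the circle. Until a collision, the dynamics are exactly linear, with $\lambda(s)=s/k_\omega$. Take
\[
\nu_i=\varepsilon\cos\bigl(2\pi i/n+k_\omega t\sin(2\pi/n)\bigr).
\]
At this frequency $\lambda-\mu_1=2\sin^2(\pi/n)$. The steady amplitudes of $\tilde b_i$ and $\dot\theta_i-\omega^*$ are therefore $\varepsilon/\sin(\pi/n)$ and $k_\omega\varepsilon\cot(\pi/n)$. If the first exceeds $2\pi/n$, a gap reaches zero on the circle, which is a collision. The first mode decays at rate $2k_\omega\sin^2(\pi/n)$. An operator norm is at least the spectral radius, so $T\ge\ln2/(2k_\omega\sin^2(\pi/n))$.

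\underline{(b):} Suppose that all gaps are positive on $[0,1/k_\omega]$. On this interval $\delta_1(t)=\delta_1(0)e^{-k_ct}\ge25\pi^2/n^2$, and all other $\delta_i$ vanish. Hence $\dot{\tilde b}_i=k_\omega(\tilde b_{i+1}-\tilde b_i)$ for $2\le i\le n-2$. Since $|\tilde b_{n-1}|\le2\pi$, repeated integration gives $|\tilde b_2|\le2\pi/(n-3)!$.

While $\beta_1<\pi$, equation \eqref{eq:geom} gives
\[
\tan(\hat\beta_1/2)\ge\tau_1+\delta_1/(2\tau_1)\ge\sqrt{2\delta_1}.
\]
So $\hat\beta_1\ge2\sqrt{\delta_1}$ for large $n$, and
\begin{align*}
\frac{\dot\beta_1}{k_\omega}&=\alpha+\tilde b_2-\frac{\alpha+\hat\beta_1-2\pi/n}{1+\delta_1}\\
&\le\alpha\delta_1+\tilde b_2+\frac{2\pi}n-\sqrt{\delta_1}\le-\frac{3\pi-o(1)}n .
\end{align*}
Thus $\beta_1$ decreases throughout the interval and loses more than its initial value $2\pi/n$, a contradiction.
\end{proof}

For example, take $50$ agents spaced $7.2^\circ$ apart. By part (a), neighbor-bearing errors of $0.23^\circ$ can make them collide under \eqref{eq:old}, whatever the gains.

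\section{Concluding Remarks and future work}\label{sec:end}
For large rings with comparable gaps, radial feedback of the neighbor bearing gives bounded amplification of small neighbor-bearing errors. It also gives the optimal order of convergence time at that sensitivity. Identical smooth controllers that measure the separation itself cannot keep the amplification bounded.

Two questions remain open. One is whether uniform bounds survive errors in the target bearing. The other is the exact growth of the peak gain of separation laws, since Theorem~\ref{thm:sep} is shown to be sharp only for the $H_\infty$ gain.

\end{document}
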